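\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\H{\mathcal{H}}
\def\R{\mathcal{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathsf{F}}
\def\Ent{\mathrm{Ent}}
\def\Var{\mathrm{Var}}
\def\eps{\epsilon}

\begin{document}

\centerline{\Large\bf The de Almeida--Thouless Line as the Threshold of Fast}
\centerline{\Large\bf Relaxation in a Class of Confined Gaussian Landscapes}

\vskip 0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Langevin dynamics of a particle in a smooth $N(\gg1)$-dimensional Gaussian landscape with isotropic increments and covariance function $f$. The confinement is the sum of an anisotropic harmonic well and an increasing convex function of $|x|^2$. We write down a free energy of Thouless--Anderson--Palmer type, and prove by random matrix methods that every nearly stationary distribution is a mixture of states centred at its approximate stationary points. Counting these points gives an explicit sufficient condition for a logarithmic Sobolev inequality with a constant independent of $N$. If the confinement is either harmonic or spherically symmetric, and $v^{4/3}f''(v)$ is non-decreasing up to the equilibrium thermal width, the condition reduces to strict de Almeida--Thouless stability. Conversely, the spectral gap tends to zero whenever all replica symmetric solutions are unstable. For these two types of confinement the de Almeida--Thouless line is therefore the exact threshold of relaxation at an $N$-independent rate: at low enough temperatures for every $f$, and at all temperatures for $f(d)=-(1+d)^\gamma$ with $2/3\le\gamma<1$.
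\end{abstract}

\section{Introduction and General Discussion}

The onset of glassy behaviour in a mean-field system can be recognised in three ways. One may look for an instability of the replica symmetric solution, as de Almeida and Thouless (AT) did \cite{AT}. One may count the stationary points of the energy or, at positive temperature, of a free energy of the kind introduced by Thouless, Anderson and Palmer (TAP) \cite{TAP}. Or one may ask how long the system takes to forget its initial state. The first two calculations are interesting largely because they are believed to answer the third question. Yet the three criteria need not agree. In the spherical $p$-spin model, for example, metastable states survive well inside the replica symmetric phase \cite{BBM}.

A natural place to compare them is the model of one particle in a random potential on $\mathbb{R}^N$. We take its energy to be
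\begin{equation}\label{H}
\H(x)=\tfrac12\langle x,Ax\rangle+N\,U\Big(\frac{|x|^2}{2N}\Big)+V(x),
\end{equation}
under the following standing assumptions. The field $V$ is centred Gaussian, $V(0)=0$, and
\[
\E\,[V(x)-V(x')]^2=2N\,[f(0)-f(d(x,x'))],\qquad d(x,x')=\frac{|x-x'|^2}{2N}.
\]
Here $-f'(d)=\int e^{-td}\,\mathsf n(dt)$, where the measure $\mathsf n$ on $[0,\infty)$ has finite moments of all orders and is not concentrated at zero. This covers short-range potentials such as $f=e^{-d}$, the logarithmic case $f=-\ln(1+d)$, and the long-range family $f=-(1+d)^\gamma$, $0<\gamma<1$. The function $U$ is smooth, and $\mu(Q)=U'(Q/2)$ is positive and non-decreasing on $[0,\infty)$. The matrices $A\succeq0$ are deterministic and uniformly bounded. Their eigenvalue distributions converge to a law $\alpha$ whose support contains $0$. We call the confinement \emph{harmonic} if $\mu$ is constant, and \emph{spherically symmetric} if $A=0$.

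At temperature $T=1/\beta>0$ the particle moves according to
\[
dX_t=-\nabla\H(X_t)\,dt+\sqrt{2T}\,dB_t ,
\]
and its equilibrium law is $\pi\propto e^{-\beta\H}dx$. We measure relaxation by the spectral gap $\inf_\phi\pi(|\nabla\phi|^2)/\Var_\pi\phi$, and by the stronger logarithmic Sobolev inequality
\begin{equation}\label{LS}
\Ent_\pi(\phi^2):=\pi(\phi^2\ln\phi^2)-\pi(\phi^2)\ln\pi(\phi^2)\le C\,\pi(|\nabla\phi|^2)\quad\text{for all }\phi .
\end{equation}
If (\ref{LS}) holds with $C$ independent of $N$, the gap is at least $2/C$, and the relative entropy $D(\rho|\pi)$ of \emph{every} initial law $\rho$ decays like $e^{-4Tt/C}$ \cite{BGL}. An initial law with polynomially large entropy then equilibrates in total variation in time $O(\ln N)$.

The replica theory of the model is developed in \cite{MP,Engel,FS}, and its dynamical mean-field theory in \cite{FM,CLD}. Fyodorov \cite{F04} found, for a parabolic well, that the mean number of stationary points of $\H$ becomes exponentially large exactly where replica symmetry breaks at $T=0$; see also \cite{BD,FSW}. Fyodorov and Williams \cite{FW}, whose paper is our starting point, extended this to the spherically symmetric confinements above. They closed by asking for a TAP landscape of the model at $T>0$, and for a derivation of the whole line of ergodicity breaking from a count of its stationary points. The trial free energy of \cite{FSW}, in which the thermal width is fixed by hand, already reproduces the AT line. It is only a variational bound, however, and gives no information on ergodicity.

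Later rigorous work has dealt with the energy landscape \cite{AZ,XZ,BBMcK}, the last of these papers including anisotropic wells, and with the static phase diagram for parabolic confinement \cite{BK}. Relaxation has mostly been studied in neighbouring models. For spherical spin glasses there are logarithmic Sobolev inequalities at sufficiently high temperature \cite{GJ}, criteria for slow mixing \cite{BJ}, and weak Poincar\'e inequalities, which concern well-prepared initial laws \cite{HMRW}. A recent preprint \cite{OAI} obtains a spectral gap throughout the high-temperature phase of the zero-field Sherrington--Kirkpatrick model. For (\ref{H}) convexity arguments stop far from the transition. In an isotropic parabolic well the Hessian at a fixed point has extensively many negative eigenvalues once $\mu<2\sqrt{f''(0)}$, whereas the transition occurs at $\mu\le\sqrt{f''(0)}$.

Our aim is to carry out the programme proposed in \cite{FW} and to connect it with the actual dynamics. Put
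\[
G(s)=\int\frac{d\alpha(a)}{a+s},\qquad G_2(s)=\int\frac{d\alpha(a)}{(a+s)^2},\qquad \Theta(s)=f''\big(TG(s)\big)\,G_2(s).
\]
A \emph{replica symmetric (RS) solution} is a pair $(Q_*,\mu_*)$ such that
\begin{equation}\label{RS}
\mu_*=\mu(Q_*),\qquad Q_*=\tau+|f'(\tau)|\,G_2(\mu_*),\qquad\text{where }\ \tau=TG(\mu_*).
\end{equation}
One always exists, by the intermediate value theorem. The AT line is $\Theta(\mu_*)=1$. For $A=0$ this is the line found in Appendix D of \cite{FW}, namely $T=\tau\sqrt{f''(\tau)}$ with $\mu\big(\tau-f'(\tau)/f''(\tau)\big)=\sqrt{f''(\tau)}$. Our main result is the following.

\begin{theorem}\label{T1}
{\rm(a)} Let the confinement be harmonic or spherically symmetric. Suppose that some RS solution has $\Theta(\mu_*)<1$ and that
\begin{equation}\label{43}
v^{4/3}f''(v)\ \text{ is non-decreasing on }(0,\tau].
\end{equation}
Then there is a constant $C$, independent of $N$, such that (\ref{LS}) holds with probability tending to one.

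{\rm(b)} For any confinement in (\ref{H}) and any $f$: if every RS solution has $\Theta(\mu_*)>1$, the spectral gap tends to zero in probability.
\end{theorem}

Since $\tau\le T/\mu(0)$, condition (\ref{43}) holds for every $f$ at low enough temperature. It reads $\tau\le4/3$ for $f=e^{-d}$ and $\tau\le2$ for $f=-\ln(1+d)$. For $f=-(1+d)^\gamma$ with $\gamma\ge2/3$ it always holds, and the theorem then covers the entire phase diagram apart from the line itself.

Both parts come from a count. For $m\in\mathbb{R}^N$ and $v\ge0$ let
\[
V_v=e^{v\Delta/2}V,\qquad \ell_v(m)=\tfrac1N\Delta V_v(m),\qquad W_v(m)=\nabla^2V_v(m)-\ell_v(m)I .
\]
Thus $V_v$ is the potential averaged over a Gaussian cloud of variance $v$. Parametrise the width of the cloud by $v=TG(s)$, and set $Q=v+|m|^2/N$. The free energy landscape is
\begin{equation}\label{TAPF}
F(m,v)=\tfrac12\langle m,Am\rangle+NU(Q/2)+V_v(m)+N\Gamma(v),
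\end{equation}
where $\Gamma'(v)=-\frac12[s+f''(v)G(s)]$. For $A=0$ one has $\Gamma=-\frac T2\ln v-\frac\beta2[f(0)-f(v)+vf'(v)]$, an entropy plus an Onsager term. For an isotropic parabolic well the section $v=T/\mu$ is, up to a constant, the functional of \cite{FSW}. The stationarity conditions for $F$ are
\begin{equation}\label{TAP}
(A+\mu(Q))\,m+\nabla V_v(m)=0,\qquad \mu(Q)+\ell_v(m)=s+f''(v)G(s).
\end{equation}
Call $(Q,s)$ \emph{admissible} if $s\ge0$, $v=TG(s)\le Q$ and $\Theta(s)\le1$. The last requirement is the analogue of Plefka's condition \cite{Pl}. With $\mu=\mu(Q)$, define the \emph{complexity} of an admissible pair by
\begin{equation}\label{Sigma}
\Sigma(Q,s)=\int_\mu^s(u-\mu)\Big[G_2(u)-\frac1{f''(v)}\Big]du-\Upsilon_\mu\Big(\frac{Q-v}{|f'(v)|}\Big),
\end{equation}
where
\[
\Upsilon_\mu(z)=\frac12\sup_{r>-\mu^2}\Big\{\int\ln\Big(1+\frac r{(a+\mu)^2}\Big)d\alpha(a)-rz\Big\}.
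\]
The function $\Upsilon_\mu$ is non-negative and vanishes only at $z=G_2(\mu)$. Hence the admissible RS solutions are exactly the zeros of $\Sigma$ with $s=\mu(Q)$.

We also need a notion of metastability which does not refer to $F$. Call a sequence of probability measures $\rho=\rho_N$ \emph{metastable} for $\pi$ if
\[
I(\rho|\pi):=\int\Big|\nabla\ln\frac{d\rho}{d\pi}\Big|^2d\rho=o(N).
\]
This says that the rate of entropy production per degree of freedom vanishes. It is a version of the local stationarity of \cite{LMRRW}, and $\rho$ may depend on the disorder in any way. In almost sure statements the samples for different $N$ are taken independent.

\begin{theorem}\label{T2}
Almost surely, every metastable sequence can be written as a mixture of measures $\rho^\omega$ so that the following holds, uniformly outside a set of $\omega$ of vanishing weight. There is an admissible pair $(Q,s)$, depending on $\omega$ and $N$, with $\Sigma(Q,s)\ge0$, such that $v=TG(s)$ and the mean $m$ of $\rho^\omega$ satisfy
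\begin{equation}\label{width}
\int\Big|\frac{|x-m|^2}N-v\Big|\,d\rho^\omega=o(1),\qquad \frac{|m|^2}N+v=Q+o(1),
\end{equation}
and the two equations (\ref{TAP}) hold with errors $o(\sqrt N)$ and $o(1)$ respectively.
\end{theorem}

\begin{theorem}\label{T3}
Suppose that some RS solution has $\Theta(s)<1$ for all $s\ge\mu_*$, and that $\Sigma(Q,s)<0$ for every admissible pair other than $(Q_*,\mu_*)$. Then (\ref{LS}) holds, with $C$ independent of $N$, with probability tending to one.
\end{theorem}

Theorems \ref{T2} and \ref{T3} require neither (\ref{43}) nor any restriction on the confinement beyond the standing assumptions.

The identification of long-lived states with TAP solutions was argued heuristically by Biroli and Kurchan \cite{BiK}. The difficulty in proving it is that the initial law is correlated with the disorder in an unknown way, so that derivations of mean-field dynamics such as \cite{BDG} do not apply. We express everything we need through traces of products of Hessians. These concentrate at speed $N^2$ and can therefore be controlled at all points at once. Subag \cite{Su} used this observation for a single Hessian, and the link between semicircular processes and response equations is in \cite{GM}. Approximate stationary points are counted by a volume argument of the type introduced by Huang and Sellke \cite{HS}.

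To pass from the count to (\ref{LS}) we use Eldan's stochastic localization \cite{El,CE}. TAP solutions were followed along this process in \cite{AMS,HMP}, and it was used to obtain weak functional inequalities in \cite{HMRW}. In place of the detailed covariance estimates of \cite{HMRW}, we show that knowing free energies only up to $o(N)$ is enough.

Section 2 proves the three theorems. Appendix A contains the random matrix estimates, and Appendix B the passage from free energies to a functional inequality.

\section{Complexity of the free energy landscape versus ergodicity}

\subsection{Typical samples and metastable distributions}

We write $\tr=N^{-1}\mathrm{Tr}$, $Q(x)=|x|^2/N$ and $\mathbb B_R=\{|x|\le R\sqrt N\}$. Norms of matrices and tensors are operator norms. The constants $C$ and $c>0$ do not depend on $N$. The next lemma is proved in Appendix A.

\begin{lemma}\label{L1}
Almost surely the following hold for every $R$ and all large $N$, with the widths $v,v_i$ ranging over $[0,R]$.

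{\rm(i)} For $j+k\ge1$ and all $x$, $\ \|\nabla^k\partial_v^jV_v(x)\|\le C_{j,k,R}\,N^{1-k/2}(1+|x|/\sqrt N)^{1/2}$.

{\rm(ii)} Fix $n$, and let each $Z_i$ be either $A$ or $W_{v_i}(x_i)$. Uniformly in the widths and in $x_i\in\mathbb B_R$,
\begin{multline*}
\tr[W_{v_0}(x_0)Z_1\cdots Z_n]\\
=\sum_{i:\,Z_i\ne A}f''\Big(d(x_0,x_i)+\frac{v_0+v_i}2\Big)\tr[Z_1\cdots Z_{i-1}]\,\tr[Z_{i+1}\cdots Z_n]+o(1).
\end{multline*}
Uniformly in $v$ and $x\in\mathbb B_R$, the eigenvalue distribution of $A+W_v(x)$ tends to the free convolution $\alpha_v$ of $\alpha$ with the semicircle law of variance $f''(v)$.

{\rm(iii)} For each $\eps>0$ there is $n$ such that, for $x\in\mathbb B_R$ and $s\in[1/R,R]$, the matrix $A+W_v(x)+s+f''(v)G(s)$ has at most $n$ eigenvalues below $-\eps$.

Moreover, for fixed $x,v,s$ the matrix in {\rm(iii)} has no eigenvalue below $-\eps$ with probability at least $1-e^{-cN}$.
\end{lemma}

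Except where probabilities over $V$ are explicitly estimated, we work with a fixed sequence of such samples. All sequences may be indexed by an arbitrary infinite set of $N$.

By (i), $\langle x,\nabla\H\rangle\ge\frac12\mu(0)|x|^2-CN$. Integration by parts gives $\beta\rho(\langle x,\nabla\H\rangle)=N+\rho(\langle x,\nabla\ln\frac{d\rho}{d\pi}\rangle)$. This proves the first of the bounds
\begin{equation}\label{crude}
\rho(|x|^2)\le R_0^2N+C\,I(\rho|\pi),\qquad D(\rho|\pi)\le CN+C\,I(\rho|\pi).
\end{equation}
For the second, apply the Bakry--\'Emery inequality \cite{BGL} to the Gibbs measure of the confinement alone. Then restore $V$, using the first bound and $|V|+|\nabla V|^2\le\eps|x|^2+C_\eps N$.

It is convenient to modify the energy far away. Multiply $V$ by a smooth cutoff $\chi(|x|/R\sqrt N)$, equal to $1$ on $\mathbb B_R$ and to $0$ outside $\mathbb B_{2R}$. Make $U$ eventually linear, keeping it convex and unchanged on $[0,R^2/2]$. The bounds (\ref{crude}) persist, with $R_0$ independent of $R$, and we fix $R=R_0+4$. The modified energy obeys
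\begin{equation}\label{smooth}
\|\nabla^2\tilde\H\|\le L,\qquad\|\nabla^3\tilde\H\|\le L/\sqrt N\qquad\text{on all of }\mathbb{R}^N .
\end{equation}
Let $\pi_0\propto e^{-\beta\tilde\H}$. For $\theta=(y,-\sqrt N\lambda)\in\mathbb{R}^{N+1}$ put
\[
\hat x=\Big(x,\frac{|x|^2}{2\sqrt N}\Big),\qquad\Phi(\theta)=\ln\pi_0\big(e^{\langle\theta,\hat x\rangle}\big),\qquad\pi_\theta=\pi_{\lambda,y}=e^{\langle\theta,\hat x\rangle-\Phi(\theta)}\pi_0 .
\]
The corresponding energy is $\H_\theta=\tilde\H+T\lambda|x|^2/2-T\langle y,x\rangle$. Unless stated otherwise, $|y|=O(\sqrt N)$ and $-\beta\mu(0)/4\le\lambda\le C$. In this range $\pi_\theta(e^{c|x|^2})\le e^{CN}$, so $|\nabla\Phi|\le C\sqrt N$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{change}
\pi_{\theta+\zeta}(E)\le e^{C\sqrt N|\zeta|}\,\pi_\theta(E)^{1/2}\qquad(|\zeta|\le c\sqrt N).
\end{equation}
Two simple operations will be used repeatedly.

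\emph{Splitting.} If $\sum\chi_i^2=1$, the components $\rho_i\propto\chi_i^2\rho$ satisfy
\[
\sum_i\rho(\chi_i^2)\,I(\rho_i|\pi_\theta)=I(\rho|\pi_\theta)+4\rho\Big(\sum_i|\nabla\chi_i|^2\Big),
\]
and likewise for $\pi$. Together with (\ref{crude}) this shows that $\rho(\mathbb B_{R-2})\to1$ when $\rho$ is metastable for $\pi$ or $\pi_0$.

Call a metastable sequence \emph{sharp} if it is supported in $\mathbb B_{R-1}$, and $Q(x)\to Q$, $\ell_0(x)\to\ell$ uniformly on its support. These two functions are $O(N^{-1/2})$-Lipschitz on $\mathbb B_R$, so partitioning their values with mesh $N^{-1/4}$ costs $o(1)$ in the identity above. Hence any metastable sequence with $\rho(\mathbb B_{R-2})\to1$ is, up to vanishing weight, a mixture of components such that every sequence of components has a sharp subsequence. A limit statement proved for all sharp sequences therefore holds uniformly over these components.

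\emph{Tilting.} Suppose $\pi_\theta(E)\ge e^{-o(N)}$, and let $\eps_N\to0$ slowly enough. Then $\rho\propto e^{-\eps_N\sqrt N\,\mathrm{dist}(x,E)}\pi_\theta$ is metastable, and $\mathrm{dist}(x,E)\le\eps_N\sqrt N$ with $\rho$-probability tending to one. This converts statements about all metastable sequences into exponential bounds under $\pi_\theta$.

\subsection{The motion inside a metastable state}

Let $\rho$ be sharp and metastable for $\pi_\theta$, with $\lambda$ converging to a limit, which we also call $\lambda$. Put
\[
\varkappa=\mu(Q)+T\lambda+\ell,\qquad g(s)=s+\beta\,[f'(TG(s))-f'(0)] .
\]
Note that $g'=1-\Theta$.

Let $X$ be the Langevin process for $\H_\theta$ with $X_0\sim\rho$, let $\mathcal L$ be its generator, and let $M_t(x)=\E_xX_t$. By (\ref{smooth}) and Gronwall's lemma, $\|\nabla M_t\|\le C_t$ and $\|\nabla^2M_t\|\le C_t/\sqrt N$. The path up to time $t$ is also a $C_t$-Lipschitz function of the noise. Consequently, given $X_0$, every $O(N^{-1/2})$-Lipschitz functional of the path has vanishing variance.

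Since $I(\rho|\pi_\theta)<\infty$, there is a stationary reversible diffusion $\bar X$ with law $\rho$ and drift $T\nabla\ln\rho$ \cite{MZ}. Driving $X$ and $\bar X$ by the same noise, we get
\begin{equation}\label{couple}
\E\sup_{r\le t}|X_r-\bar X_r|^2\le C_t\,I(\rho|\pi_\theta)=o(N).
\end{equation}
Below, times are fixed while $N\to\infty$. Errors are small in probability, and also in $L^1$, because $\sup_{r\le t}|X_r|/\sqrt N$ has bounded moments.

\begin{lemma}\label{L2}
We have $d(X_{r+t},X_r)\to b(t)$, where $b(0)=0$, $\dot b=T\R$, $\R=\int\R_a\,d\alpha(a)$, $\R_a(0)=1$ and
\begin{equation}\label{MCT}
\dot\R_a(t)=-(a+\varkappa)\R_a(t)+\int_0^tf''(b(t-u))\,\R(t-u)\,\R_a(u)\,du .
\end{equation}
The function $b$ increases to $v=TG(s)$, where $s\ge0$ is the largest root of $g(s)=\varkappa$. Moreover $\Theta(s)\le1$.
\end{lemma}

\begin{proof}
Set $b(t,x)=\E_xd(X_t,x)$. This function is $O(N^{-1/2})$-Lipschitz on $\mathbb B_R$. Reversibility gives $\E[\varphi(\bar X_r)-\varphi(\bar X_0)]^2\le2Tr\,\rho(|\nabla\varphi|^2)$ for any $\varphi$. Hence
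\begin{equation}\label{dist}
d(X_{r+t},X_r)=b(t,X_r)+o(1)=b(t,X_0)+o(1).
\end{equation}

Next let $\varphi$ and $\nabla\varphi$ be bounded on $\mathbb B_R$. Both $Q(X_t)$ and $Q(X_0)$ tend to $Q$, so
\begin{align*}
\rho\big(\varphi\,b(t,\cdot)\big)&=\tfrac1N\rho\big(\varphi\langle x,x-M_t\rangle\big)+o(1)=-\tfrac1N\int_0^t\rho\big(\varphi\langle x,\mathcal LM_u\rangle\big)du+o(1)\\
&=T\int_0^t\rho(\varphi\,\tr\nabla M_u)\,du+o(1).
\end{align*}
In the last step we integrated by parts. The terms containing $\nabla\varphi$ and $\nabla\ln(d\rho/d\pi_\theta)$ are $O(N^{-1/2}+(I/N)^{1/2})$. Taking for $\varphi$ the difference $b(t,\cdot)-T\int_0^t\tr\nabla M_u\,du$ itself, we obtain
\begin{equation}\label{FDT}
b(t,X_0)=T\int_0^t\tr\nabla M_u(X_0)\,du+o(1).
\end{equation}

For any path $Y$ define $J(t,r)$ by $\partial_tJ=-\nabla^2\H_\theta(Y_t)J$ and $J(r,r)=I$. For $Y=X$ we have $\nabla M_t(X_0)=\E[J(t,0)|X_0]$, so $\tr\nabla M_t(X_0)=\tr J(t,0)+o(1)$.

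Suppose $Y$ stays within $o(\sqrt N)$ of the support of $\rho$. Then $\nabla^2\H_\theta(Y_t)$ equals $A+\varkappa+W_0(Y_t)$, up to a bounded matrix of rank one and a matrix of vanishing norm. Neither correction affects normalised traces. Expand $J$ in its time-ordered series, which converges uniformly, and apply Lemma \ref{L1}(ii) to each term. For bounded $w$ and $|z|=O(\sqrt N)$ this yields
\begin{multline}\label{SD}
\tr[W_w(z)J(t,r)A^k]\\=-\int_r^tf''\big(d(z,Y_u)+\tfrac w2\big)\,\tr J(t,u)\;\tr[J(u,r)A^k]\,du+o(1).
\end{multline}

Take $Y=X$, $z=X_t$ and $w=0$. The functions $b(\cdot,X_0)$ and $j_k=\tr[JA^k]$ are bounded and equicontinuous on bounded time intervals. By (\ref{dist})--(\ref{SD}), each of their joint limits in law solves
\[
\partial_tj_k(t,r)=-j_{k+1}(t,r)-\varkappa j_k(t,r)+\int_r^tf''(b(t-u))\,j_0(t,u)\,j_k(u,r)\,du,
\]
with $j_k(r,r)=\int a^kd\alpha$ and $\dot b(t)=Tj_0(t,0)$. Gronwall's lemma, in the norm $\sup_k(1+\sup_N\|A\|)^{-k}|j_k|$, gives uniqueness, both for the full system and for the $j_k$ when $b$ is given. Thus the limit is deterministic, $j_k(t,r)=\int a^k\R_a(t-r)d\alpha$, and (\ref{MCT}) holds.

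Since $f''>0$, equation (\ref{MCT}) keeps all $\R_a$ positive. So $b$ increases, and its limit $v$ is finite because $\bar X$ stays in $\mathbb B_R$. Therefore $\R_a$ is integrable for $\alpha$-almost every $a$. The memory kernel has integral $\beta[f'(v)-f'(0)]$. Integrating (\ref{MCT}) over all times gives
\[
(a+s)\int_0^\infty\R_a=1,\qquad s:=\varkappa-\beta[f'(v)-f'(0)] .
\]
Hence $s\ge0$, $v=TG(s)$ and $g(s)=\varkappa$.

Suppose that $g(s')\le\varkappa$ for some $s'>s$, and let $t'$ be the time at which $b(t')=TG(s')$. Integrating (\ref{MCT}) up to $t'$ gives $\R_a(t')-1\le-(a+s')\int_0^{t'}\R_a$. It follows that $b(t')<TG(s')$, a contradiction. Thus $g>g(s)$ on $(s,\infty)$, which also forces $\Theta(s)\le1$.
\end{proof}

\subsection{The TAP equations for the centre of the state}

\begin{lemma}\label{L3}
In the setting of Lemma \ref{L2}, $\rho$ is a mixture of measures $\rho^\omega$ whose means $m$ satisfy, outside a set of vanishing weight, both (\ref{width}) and
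\begin{equation}\label{TAPt}
\begin{gathered}
(A+\mu(Q)+T\lambda)m+\nabla V_v(m)=Ty+o(\sqrt N),\\
\mu(Q)+T\lambda+\ell_v(m)=s+f''(v)G(s)+o(1).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Consider two independent continuations of the process from $X_r$. Traverse the first backwards and then the second forwards. By (\ref{couple}) and reversibility, the resulting path is within $o(\sqrt N)$ of a copy of $\bar X$. So points at times $h$ and $h'$ on different branches have $d=b(h+h')+o(1)$. In particular the variance per coordinate of $X_{r+h}$ given $X_r$ is $b(2h)+o(1)$. Writing $M_t=M_t(X_0)$, we also get, for $t'\le t$,
\begin{equation}\label{settle}
d(M_t,M_{t'})=b(t+t')-\tfrac12b(2t)-\tfrac12b(2t')+o(1)\le v-b(2t')+o(1).
\end{equation}

Fix $t$, numbers $v',\eta\in[0,1]$, and a vector $u=u(X_0)$ of length $\eta\sqrt N$. For $r\le t$ put $h=t-r$ and $m_r=M_h(X_r)$. This is a martingale, with $dm_r=\sqrt{2T}\,\nabla M_h(X_r)\,dB_r$. We have $\nabla M_h\nabla M_h^\top=\E[JJ'^\top|X_r]$, where $J$ and $J'$ belong to two independent continuations of duration $h$. Apply It\^o's formula to $V_{v'+b(2h)}(m_r+u)$ and use $\partial_vV_v=\frac12\Delta V_v$:
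\begin{multline}\label{ito}
\E[V_{v'}(X_t+u)|X_0]-V_{v'+b(2t)}(M_t+u)\\
=NT\int_0^t\E\Big[\tr\big\{\nabla^2V_{v'+b(2h)}(m_r+u)\,\big(JJ'^\top-\R(2h)\big)\big\}\Big|X_0\Big]dr .
\end{multline}
Hessians are symmetric, so $JJ'^\top$ is exactly the matrix $J$ of the concatenated path. Its normalised trace therefore tends to $\R(2h)$, and the scalar part of $\nabla^2V$ drops out of (\ref{ito}).

The traceless part is given by (\ref{SD}). By the first paragraph, averaging over a third continuation shows that $d(m_r,X_{r+\sigma})+\frac12b(2h)=b(h+\sigma)+o(1)$. Hence at time $\sigma$ on either branch the argument of $f''$ in (\ref{SD}) is
\[
b(h+\sigma)+e+\tfrac1N\langle u,M_t-M_{r+\sigma}\rangle+o(1),\qquad e=\tfrac12(\eta^2+v').
\]
Here $\langle u,m_r-X_{r+\sigma}\rangle/N$ has been replaced by its mean given $X_0$. By (\ref{settle}) this term is at most $[2(v-b(2r))]^{1/2}+o(1)$ in absolute value. It enters with the weight $\R(h-\sigma)\R(h+\sigma)$, which is integrable over $0\le\sigma\le h<\infty$. Since $r=t-h$, dominated convergence lets us drop it as $t\to\infty$.

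The right side of (\ref{ito}), divided by $N$, thus becomes
\[
-2T\int_0^\infty\!dh\int_0^h\!d\sigma\,f''(b(h+\sigma)+e)\,\R(h-\sigma)\,\R(h+\sigma).
\]
Change variables to $h\pm\sigma$ and use $\dot b=T\R$. The result is
\begin{equation}\label{master}
\E[V_{v'}(X_t+u)|X_0]-V_{v+v'}(M_t+u)\simeq-\beta N\int_0^vb\,f''(b+e)\,db .
\end{equation}
The sign $\simeq$ means that the $L^1$ error, divided by its natural scale ($N$, $\sqrt N$ or $1$), vanishes when $N\to\infty$ and then $t\to\infty$.

Subtract from (\ref{master}) its version with $u=0$, $v'=0$, and expand to first order. Lemma \ref{L1}(i) bounds the remainders. First take $v'=0$. The right side then changes by $O(\eta^2N)$. Choosing $u$ parallel to $\E[\nabla V(X_t)|X_0]-\nabla V_v(M_t)$ and letting $\eta\to0$, we get
\[
\E[\nabla V(X_t)|X_0]\simeq\nabla V_v(M_t).
\]
Next take $u=0$ and let $v'\to0$. This gives
\[
\ell_v(M_t)\simeq\ell+\beta\int_0^vb f'''(b)\,db=\ell+f''(v)G(s)-(\varkappa-s),
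\]
which is the second equation in (\ref{TAPt}).

Finally, $M_{t+\eta}-M_t=-\eta\,\E[\nabla\H_\theta(X_t)|X_0]+O(\eta^{3/2}\sqrt N)$ in $L^1$. For large $N$ the constant does not depend on $t$, by (\ref{smooth}) and Lemma \ref{L2}. Together with (\ref{settle}) this gives $\E[\nabla\H_\theta(X_t)|X_0]\simeq0$, and so the first equation in (\ref{TAPt}).

Let $t=t_N\to\infty$ slowly, and let $\rho^\omega$ be the law of $\bar X_t$ given $X_0=\omega$. Its mean is $M_t+o(\sqrt N)$. Relations (\ref{width}) follow from $b(2t)\to v$, the concentration of $|X_t-M_t|$ given $X_0$, and $Q(\bar X_t)\to Q$.
\end{proof}

\subsection{The number of stationary points}

Let $E_{v,\mu}(m)=\frac12\langle m,(A+\mu)m\rangle+V_v(m)$, where $v,\mu>0$. Say that $(v,\mu,q,\ell)$ is \emph{realised} if along some subsequence there are points $m$ with
\begin{equation}\label{real}
\nabla E_{v,\mu}(m)=o(\sqrt N),\qquad|m|^2/N\to q,\qquad\ell_v(m)\to\ell .
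\end{equation}
With $\Omega_v(z)=\int\ln|u+z|\,d\alpha_v(u)$, put
\[
S=\Omega_v(\mu+\ell)-\int\ln(a+\mu)\,d\alpha-\frac{\ell^2}{2f''(v)}-\Upsilon_\mu\Big(\frac q{|f'(v)|}\Big).
\]

\begin{lemma}\label{L4}
Almost surely every realised quadruple has $S\ge0$.
\end{lemma}

\begin{proof}
Fix a quadruple and a small $\eta>0$. Suppose that $m$ satisfies (\ref{real}) with the three errors at most $\eta^4\sqrt N$, $\eta^4$ and $\eta^4$. Let $\mathsf K=\nabla^2E_{v,\mu}(m)$. By Lemma \ref{L1}(i), the ellipsoid $m+(\mathsf K^2+\eta^2)^{-1/2}\mathbb B_{\eta^3}$ lies in the set
\[
\mathcal S=\big\{m':\ \nabla E_{v,\mu}(m')\in\mathbb B_{\eta^3(1+C\eta)},\ \ |Q(m')-q|+|\ell_v(m')-\ell|\le C\eta\big\}.
\]
By Lemma \ref{L1}(ii), the volume of this ellipsoid is at least $|\mathbb B_{\eta^3}|\,e^{-N[\Omega_v(\mu+\ell)+o_\eta(1)]}$. Here $o_\eta(1)$ vanishes when $N\to\infty$ and then $\eta\to0$.

At a fixed point, $\nabla V_v$, $\ell_v$ and $W_v$ are independent. The first is an isotropic Gaussian vector $\mathsf g$ with variance $|f'(v)|+o(1)$ per coordinate. The second has variance $(f''(v)+o(1))/N$. Substituting $(A+\mu)m'+\mathsf g$ for the integration variable, we find
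\[
\E|\mathcal S|\le\frac{|\mathbb B_{\eta^3}|\,e^{No_\eta(1)}}{\det(A+\mu)}\;e^{-N\ell^2/2f''(v)}\;\mathrm{Prob}\big(|Q((A+\mu)^{-1}\mathsf g)-q|\le C\eta\big).
\]
Chernoff's inequality bounds the last factor, with rate $\Upsilon_\mu(q/|f'(v)|)$. By Markov's inequality, the probability that such an $m$ exists and the bounds taken from Lemma \ref{L1} hold is at most $e^{N[S+o_\eta(1)]}$.

If $S<0$, this is summable for small $\eta$. Almost surely, then, no quadruple in some neighbourhood of the given one is realised. Countably many of these neighbourhoods cover $\{S<0\}$.
\end{proof}

To evaluate $S$ we recall the subordination property of $\alpha_v$ \cite{Biane}. For $\mathrm{Im}\,z>0$ one has $\int(u+z)^{-1}d\alpha_v=G(s)$, where $z=s+f''(v)G(s)$ and $\mathrm{Im}\,s>0$. The same relation holds for real $s>0$ with $f''(v)G_2(s)<1$, and $-z$ then lies to the left of the support. Integrating from infinity gives
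\begin{equation}\label{Omega}
\Omega_v\big(s+f''(v)G(s)\big)=\int\ln(a+s)\,d\alpha+\tfrac12f''(v)G(s)^2 .
\end{equation}
By monotone convergence this extends to all $s\ge0$ with $f''(v)G_2(s)\le1$.

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\ell$ from the second equation (\ref{TAP}), and $q=Q-v$. Then (\ref{Omega}) gives
\begin{equation}\label{Sig2}
S=\int\ln\frac{a+s}{a+\mu}\,d\alpha-(s-\mu)G(s)-\frac{(s-\mu)^2}{2f''(v)}-\Upsilon_\mu\Big(\frac{Q-v}{|f'(v)|}\Big)=\Sigma(Q,s).
\end{equation}
By splitting it suffices to treat sharp sequences, for which metastability for $\pi$ and for $\pi_0$ coincide. Now apply Lemmas \ref{L2}--\ref{L4} with $\theta=0$.
\end{proof}

We need more precise information at the RS solution.

\begin{lemma}\label{L5}
Let an RS solution have $\Theta(\mu_*)<1$. Almost surely, for large $N$, the function $E_{\tau,\mu_*}$ has a single stationary point $m_*$, and all points with gradient $o(\sqrt N)$ lie within $o(\sqrt N)$ of it. Moreover $|m_*|^2/N+\tau\to Q_*$. At $(m_*,\tau)$, in the variables $(m,\sqrt Nv)$, we have $\nabla F=o(\sqrt N)$ and $\nabla^2F\succeq c$.
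\end{lemma}

\begin{proof}
For $\mathrm{Im}\,z>0$, taking imaginary parts in $z=s+f''(v)G(s)$ shows that $|f''(v)G'(s)|<1$. Hence
\[
\mathrm{Re}\,\frac{d}{dz}G(s)=\frac1{f''(v)}\,\mathrm{Re}\Big[1-\frac1{1+f''(v)G'(s)}\Big]\le\frac1{2f''(v)} .
\]
So $S$ is strictly concave in $\ell$. If $f''(v)G_2(\mu)<1$, then (\ref{Omega}) shows that $S+\Upsilon_\mu$ and its $\ell$-derivative vanish at $\ell=f''(v)G(\mu)$. By Lemma \ref{L4}, the only values that can be realised with such $v,\mu$ are
\begin{equation}\label{only}
\ell=f''(v)G(\mu),\qquad q=|f'(v)|\,G_2(\mu).
\end{equation}

The function $s+f''(\tau)G(s)$ is strictly increasing near $\mu_*$. Apply the last assertion of Lemma \ref{L1} with $s$ slightly below $\mu_*$. At a fixed point $m$ it gives $A+\mu_*+f''(\tau)G(\mu_*)+W_\tau(m)\succeq2c$, except with probability $e^{-c'N}$. Repeat the proof of Lemma \ref{L4}, adding to the definition of $\mathcal S$ the failure of this inequality. The exponent drops from $0$ to $-c'$. Hence all points with gradient $o(\sqrt N)$ have $\nabla^2E_{\tau,\mu_*}\succeq c$.

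Each such point is therefore within $o(\sqrt N)$ of a stationary point, and all stationary points are non-degenerate minima. The gradient points outwards on large spheres, so by the Poincar\'e--Hopf theorem there is exactly one. Equations (\ref{RS}) and (\ref{only}) give the claims on $Q_*$ and $\nabla F$.

Replace $U$ by its tangent at $Q_*/2$, and call the resulting functional $F_*$. Convexity gives $\nabla^2F\succeq\nabla^2F_*-o(1)$ at $(m_*,\tau)$. The $m$-block of $\nabla^2F_*$ is $\nabla^2E_{\tau,\mu_*}\succeq c$. Its Schur complement is $\varphi_N''(\tau)$, where $\varphi_N(v)=F_*(m(v),v)/N$ and $m(v)$ is the nearby stationary point of $E_{v,\mu_*}$. The functions $\varphi_N$ have bounded third derivatives on a fixed neighbourhood of $\tau$. By (\ref{only}),
\[
2\varphi_N'(v)\to\mu_*-s+f''(v)[G(\mu_*)-G(s)],\qquad v=TG(s).
\]
Therefore $\varphi_N''(\tau)\to[1-\Theta(\mu_*)]/[2TG_2(\mu_*)]>0$.
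\end{proof}

\subsection{The sign of the complexity and the exponent $4/3$}

Here we check that the assumptions of Theorem \ref{T1}(a) imply those of Theorem \ref{T3}. The key is the inequality
\begin{equation}\label{huy}
\Psi(\xi,w):=-\ln w-\tfrac12+\xi w-\tfrac12\xi^2-\tfrac12w^{-2/3}(1-\xi w)^2<0,
\end{equation}
valid for all real $\xi$ and $0<w<1$. To prove it, maximise the quadratic in $\xi$ and put $w^{2/3}=e^{-\sigma}$. This gives $2\Psi\le3\sigma-2\sinh\sigma-\tanh\sigma$. The right side is negative for $\sigma>0$, because $2\cosh\sigma+\cosh^{-2}\sigma>3$.

By the Cauchy--Schwarz inequality $1/G$ is concave, so $G_2/G^2=(1/G)'$ is non-increasing. Since $\Theta=\beta^2v^2f''(v)\,G_2/G^2$, condition (\ref{43}) makes $\Theta$ non-increasing on $[\mu_*,\infty)$. In particular $\Theta<1$ there. Now let $(Q,s)\ne(Q_*,\mu_*)$ be admissible, and write $\mu=\mu(Q)$.

\begin{enumerate}
\item Let $s<\mu$. Then $G_2(u)<G_2(s)\le1/f''(v)$ on $(s,\mu]$, and (\ref{Sigma}) is negative.

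\item Let $s=\mu\ge\mu_*$. We must exclude a second RS solution. The function $TG+|f'(TG)|G_2$ has derivative $-TG_2(1-\Theta)+|f'|G_2'<0$ on $[\mu_*,\infty)$. An RS solution with $\mu>\mu_*$ would thus have $Q<Q_*$, contradicting the monotonicity of $\mu(Q)$. One with $\mu=\mu_*$ has $Q=Q_*$.

\item Let $s>\mu\ge\mu_*$, and put $w=G(s)/G(\mu)$ and $z=1/w-1$. Concavity of $1/G$ gives $G_2(\mu+t(s-\mu))\le G_2(\mu)(1+tz)^{-2}$ for $t\in[0,1]$. Condition (\ref{43}) and $\Theta(\mu)<1$ give $1/f''(v)\ge w^{4/3}G_2(\mu)$. Hence
\[
\frac{\Sigma}{(s-\mu)^2G_2(\mu)}\le\int_0^1\frac{t\,dt}{(1+tz)^2}-\frac{w^{4/3}}2=\frac{\Psi(1,w)}{z^2}<0 .
\]

\item Let $\mu<\mu_*$ and $s\ge\mu$. This cannot occur for harmonic confinement, so $A=0$ and $Q<Q_*$. Put $\xi=\mu/\mu_*$, $w=v/\tau=\mu_*/s$ and $k=1-\xi w\in[0,1)$. By (\ref{Sig2}), for any $r\ge0$,
\[
\Sigma\le-\ln w-k-\tfrac12\ln(\xi^2+r)+\frac{r\omega}2-\frac{\mu_*^2k^2}{2w^2f''(v)},
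\]
where
\[
\omega=\frac{\mu_*^2(Q_*-v)}{|f'(v)|}=\frac{|f'(\tau)|+\mu_*^2(\tau-v)}{|f'(\tau)|+\int_v^\tau f''} .
\]
If $w\ge1$, then $\omega\le1$ and $f''(v)<\mu_*^2$. For $k>0$ the choice $r=k^2/w^2$ gives $\Sigma\le-k-\frac12\ln(1-2k+2k^2)<0$. For $k=0$ any small $r>0$ gives $\Sigma<0$, since $\xi<1$.

If $w<1$, then $\omega\le1/\Theta(\mu_*)$ and $\mu_*^2/f''(v)\ge w^{4/3}/\Theta(\mu_*)$. So for $0\le r\le r_0:=w^{-2/3}k^2$,
\[
\Sigma\le-\ln w-k-\tfrac12\ln(\xi^2+r)-\tfrac12(r_0-r).
\]
When $\xi^2+r_0\ge1$, take $r=1-\xi^2$; the bound is then $\Psi(\xi,w)$. Otherwise take $r=r_0$, which gives $-k-\frac12\ln[(1-k)^2+w^{4/3}k^2]$. This expression grows when $w$ is lowered at fixed $k$, with $\xi=(1-k)/w$. Lower $w$ until $\xi^2+r_0=1$. There the expression equals $\Psi(\xi,w)$, so it is again negative by (\ref{huy}).
\end{enumerate}

\subsection{Following the unique state along stochastic localization}

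In this subsection and the next we assume the hypotheses of Theorem \ref{T3}. Put $\ell_*=g(\mu_*)-\mu_*$. By Lemmas \ref{L2}--\ref{L5}, every sequence metastable for $\pi_0$ satisfies, in probability,
\begin{equation}\label{unique}
Q(x)\to Q_*,\qquad\ell_0(x)\to\ell_*,\qquad|x-m_*|^2/N\to\tau .
\end{equation}
The same lemmas show that the mean of $\pi_0$ is $m_*+o(\sqrt N)$.

Write $p=(m,\sqrt NQ/2)$, and let $Q(p)$ and $v(p)=Q-|m|^2/N$ be the associated parameters. Let $\F(p)=\beta F(m,v(p))$. Equations (\ref{TAPt}) then read $\nabla\F(p)=\theta+o(\sqrt N)$. Since $g'>0$ on a neighbourhood of $[\mu_*,\infty)$, the width $v=\mathsf v(\varkappa)$ in Lemma \ref{L2} is a smooth function of $\varkappa$ on a neighbourhood of $[g(\mu_*),\infty)$. Put
\[
\Lambda=\beta L+1,\qquad v_\lambda=\mathsf v\big(g(\mu_*)+T\lambda\big),\quad0\le\lambda\le\Lambda .
\]
We use $\F$ only where $(Q(p),v(p))$ is close to $\{Q_*\}\times[v_\Lambda,\tau]$. In that region $\|\nabla^3\F\|\le C/\sqrt N$, and there are constants $n$ and $\eps_0>0$ such that
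\begin{equation}\label{soft}
\nabla^2\F(p)\text{ has at most }n\text{ eigenvalues below }\eps_0 .
\end{equation}
Indeed, on vectors $(h,0)$ with $h\perp m$, the form $\nabla^2\F$ equals $\beta[A+W_v(m)+s+f''(v)G(s)]$. As $\Theta(s)\le1-c$, Lemma \ref{L1}(iii) with a slightly smaller $s$ proves (\ref{soft}).

Given $K\ge1$ and a small $\eta$, call $(\lambda,p)$ a \emph{centre} if $\lambda\in[0,\Lambda]$ and
\[
|Q(p)-Q_*|\le\eta,\qquad|v(p)-v_\lambda|\le\eta,\qquad\nabla^2\F(p)\succeq1/K .
\]
Then $\nabla^2\F\succeq1/(2K)$ on a ball of radius $c(K)\sqrt N$ about $p$. Let $\Phi_p$ be the Legendre transform of $\F$ restricted to this ball. Its gradient is $2K$-Lipschitz. Define also
\[
\mathcal T=\{x:\ |Q(x)-Q_*|\le\eta,\ \ |\ell_0(x)-\ell_*|\le\eta,\ \ |x-m|^2/N\le v_\lambda+\eta\}.
\]

\begin{lemma}\label{L6}
Let $\eta=\eta(K)$ be small enough. Take any sequence of centres, and any $\theta'=(y',-\sqrt N\lambda')$ with $|\lambda'-\lambda|\le\eta$. Let $\rho$ be metastable for $\pi_{\theta'}$, with $\rho(|x|^4)=O(N^2)$ and $\mathrm{dist}(x,\mathcal T)=o(\sqrt N)$ in probability. Let $p'=\nabla\Phi_p(\theta')$, with first component $m'$. Then $\rho(\hat x)=p'+o(\sqrt N)$ and, in probability,
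\begin{equation}\label{key}
|x-m'|^2/N=v(p')+o(1)=\mathsf v\big(\mu(Q(x))+T\lambda'+\ell_0(x)\big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By splitting we may take $\rho$ sharp and supported within $o(\sqrt N)$ of $\mathcal T$. The states given by Lemma \ref{L3} have width $v=v_\lambda+O(\eta)$. Their means $\tilde m$ obey
\[
|\tilde m-m|^2/N+v=\rho^\omega(|x-m|^2)/N+o(1)\le v_\lambda+\eta+o(1).
\]
So $\tilde p=\rho^\omega(\hat x)$ lies within $C\sqrt{\eta N}$ of $p$, hence inside the ball of convexity. Since $\nabla\F(\tilde p)=\theta'+o(\sqrt N)$, we get $\tilde p=p'+o(\sqrt N)$. All the claims follow.
\end{proof}

Under a law $\P$, draw $x$ from $\pi_0$ and observe $y_\lambda=\lambda x+B_\lambda$, where $B$ is an independent Brownian motion. Put $\theta_\lambda=(y_\lambda,-\sqrt N\lambda)$. Given the observations up to time $\lambda$, the law of $x$ is $\pi_{\theta_\lambda}$. Let $p_\lambda=\nabla\Phi(\theta_\lambda)$ be the conditional mean of $\hat x$, with first component $m_\lambda$.

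We say that an event holds \emph{with overwhelming probability} (w.o.p.) if its $\P$-probability is at least $1-e^{-cN}$ for some $c>0$. By Markov's inequality, its conditional probability given the observations then obeys a bound of the same form w.o.p. By (\ref{unique}) and tilting, $Q(x)$ and $\ell_0(x)$ are w.o.p.\ within any fixed $\eps$ of $Q_*$ and $\ell_*$. Consequently $Q(p_\lambda)$ is also w.o.p.\ within $\eps$ of $Q_*$.

Let $\mathcal P(\lambda,K)$ be the statement that for every $\eps>0$, w.o.p.,
\[
|v(p_\lambda)-v_\lambda|\le\eps,\qquad|x-m_\lambda|^2/N\le v_\lambda+\eps,\qquad\nabla^2\F(p_\lambda)\succeq1/K .
\]
It implies that w.o.p.\ $(\lambda,p_\lambda)$ is a centre and $\pi_{\theta_\lambda}(\mathcal T^c)\le e^{-cN}$. By (\ref{change}), a similar bound holds for all $\theta'$ near $\theta_\lambda$. Lemma \ref{L6} concerns arbitrary sequences, so its errors are uniform. Applying it to $\rho=\pi_{\theta'}$, we find $r>0$ and a deterministic sequence $\eps_N\to0$ such that w.o.p.
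\begin{equation}\label{M}
|\nabla\Phi(\theta')-\nabla\Phi_{p_\lambda}(\theta')|\le\eps_N\sqrt N\quad\text{whenever }|\theta'-\theta_\lambda|\le r\sqrt N .
\end{equation}

\begin{lemma}\label{L7}
For some $K$, the statement $\mathcal P(\lambda,K)$ holds uniformly in $\lambda\in[0,\Lambda]$. Hence (\ref{M}) holds with one $r$ for all these $\lambda$.
\end{lemma}

\begin{proof}
Lemma \ref{L5}, (\ref{unique}) and tilting give $\mathcal P(0,K)$ for some $K$. We combine two implications.

\emph{Continuation: $\mathcal P(\lambda,K)$ implies $\mathcal P(\lambda',3K)$, uniformly for $\lambda\le\lambda'\le\min(\lambda+\eta(K),\Lambda)$.} Let $\mathcal T$ belong to the centre $(\lambda,p_\lambda)$. Since $x\in\mathcal T$ w.o.p., we have $\pi_{\theta_{\lambda'}}(\mathcal T^c)\le e^{-cN}$ w.o.p. Lemma \ref{L6} gives $p_{\lambda'}=p'+o(\sqrt N)$, with $p'$ in the ball of convexity. This proves the bound on the Hessian.

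The subset of $\mathcal T$ on which (\ref{key}) fails by more than $\eps$ has uniformly exponentially small $\pi_{\theta_{\lambda'}}$-measure. Otherwise tilting would produce a sequence contradicting Lemma \ref{L6}. As $Q(x)$ and $\ell_0(x)$ are w.o.p.\ close to $Q_*$ and $\ell_*$, the other two bounds follow.

\emph{A priori bound: there are $\delta_0>0$ and $C_0$, independent of $K$ and $K'$, with the following property. If $\mathcal P(\lambda_0,K)$ and $\mathcal P(\lambda_1,K')$ hold and $0\le\lambda_1-\lambda_0\le\delta_0$, then $\mathcal P(\lambda_1,C_0K)$ holds.} Write $\mathsf H_i=\nabla^2\F(p_{\lambda_i})$. W.o.p.,
\[
|m_{\lambda_1}-m_{\lambda_0}|^2/N=\pi_{\theta_{\lambda_1}}(|x-m_{\lambda_0}|^2)/N-v(p_{\lambda_1})\le C\delta_0 .
\]
We may thus choose $\delta_0$ so that $\|\mathsf H_1-\mathsf H_0\|\le\eps_0/4$ w.o.p.

Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $\mathsf H_0$ for its eigenvalues below $\eps_0$. By (\ref{soft}) there are at most $n$ of them, and they are known at time $\lambda_0$. For $\zeta=\pm\eps\sqrt Nu_j$, the quantity $\pi_{\theta_{\lambda_1}}(e^{\langle\zeta,\hat x\rangle})$ has conditional mean $\pi_{\theta_{\lambda_0}}(e^{\langle\zeta,\hat x\rangle})$. W.o.p.\ it exceeds this mean by a factor of at most $e^{\eps^3N}$. On the other hand, (\ref{M}) gives
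\[
\Phi(\theta_{\lambda_i}+\zeta)+\Phi(\theta_{\lambda_i}-\zeta)-2\Phi(\theta_{\lambda_i})=\eps^2N\langle u_j,\mathsf H_i^{-1}u_j\rangle+O_{K,K'}(\eps^3N).
\]
Taking $\eps$ small, we conclude that $\langle u_j,\mathsf H_1^{-1}u_j\rangle\le K+1$ w.o.p.

Now let $e$ be a unit eigenvector of $\mathsf H_1$ with eigenvalue $h\le\eps_0/4$. Then $|\mathsf H_0e|\le\eps_0/2$, so $\sum_j\langle e,u_j\rangle^2\ge3/4$. Since $\mathsf H_1^{-1}\succeq h^{-1}ee^\top$, this gives $1/h\le\frac43n(K+1)$, which proves the a priori bound.

On an interval of length $\delta_0$ we can now apply continuation repeatedly, resetting the constant to $C_0K$ after each step. The steps have a fixed length, so finitely many cover the interval. Finitely many such intervals cover $[0,\Lambda]$.
\end{proof}

\begin{lemma}\label{L8}
If $\rho$ is metastable for $\pi_0$ and supported in $\mathbb B_R$, then $D(\rho|\pi_0)=o(N)$.
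\end{lemma}

\begin{proof}
Let $\Q$ be the law obtained by drawing $x$ from $\rho$ instead of $\pi_0$. Let $\rho_\lambda$ be the conditional law of $x$ given the observations up to time $\lambda$. Let $D_\lambda$ be the relative entropy of these observations under $\Q$ with respect to $\P$. Since $d\rho_\lambda/d\pi_{\theta_\lambda}\propto d\rho/d\pi_0$, we have $\E_\Q I(\rho_\lambda|\pi_{\theta_\lambda})=I(\rho|\pi_0)=o(N)$. Girsanov's theorem gives
\begin{equation}\label{gir}
D_\lambda=\frac12\int_0^\lambda\E_\Q|\rho_{\lambda'}(x)-m_{\lambda'}|^2\,d\lambda' .
\end{equation}
We claim that $D_\lambda=o(N)$, and that $|x-m_\lambda|^2/N\to v_\lambda$ in $\Q$-probability. For $\lambda=0$ this follows from (\ref{unique}).

Suppose the claim holds at $\lambda$. Events determined by $\theta_\lambda$ which hold w.o.p.\ then have $\Q$-probability tending to one. So, with $\Q$-probability tending to one, $(\lambda,p_\lambda)$ is a centre, (\ref{M}) holds, and $x\in\mathcal T$. Let $\lambda'\in[\lambda,\lambda+\delta]$, where the fixed $\delta\le\eta(K)$ is so small that $|\theta_{\lambda'}-\theta_\lambda|\le r\sqrt N$ with probability tending to one. Lemma \ref{L6} applied to $\rho_{\lambda'}$, together with (\ref{M}), gives
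\[
\rho_{\lambda'}(x)=m_{\lambda'}+o(\sqrt N),\qquad|x-m_{\lambda'}|^2/N\to v_{\lambda'} .
\]
The integration by parts behind (\ref{crude}) gives $|m_{\lambda'}|\le C(\sqrt N+|y_{\lambda'}|)$, which allows passage to the limit in (\ref{gir}). This proves the claim at $\lambda+\delta$, and hence at $\Lambda$.

By (\ref{smooth}), the potential of $\pi_{\theta_\Lambda}$ has Hessian at least $1$. The chain rule for entropy and the Bakry--\'Emery inequality give
\[
D(\rho|\pi_0)=D_\Lambda+\E_\Q D(\rho_\Lambda|\pi_{\theta_\Lambda})\le D_\Lambda+\tfrac12I(\rho|\pi_0)=o(N).\qedhere
\]
\end{proof}

\subsection{The logarithmic Sobolev inequality}

Appendix B deduces from (\ref{smooth}) and (\ref{M}) the weak inequality
\begin{equation}\label{weak}
\Ent_\nu(\phi^2)\le C\,\nu(|\nabla\phi|^2)+e^{-cN}\|\phi\|_\infty^2
\end{equation}
for $\nu=\pi_0$. It remains to remove the last term and the cutoff.

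\begin{proof}[Proof of Theorem \ref{T3}]
Let $c$ be as in (\ref{weak}). A probability measure $\rho$ carried by a set of $\pi_0$-measure at most $e^{-cN/4}$ has $I(\rho|\pi_0)\ge c'N$. Otherwise its component inside $\mathbb B_R$ would contradict Lemma \ref{L8} along a subsequence. By (\ref{crude}), such a $\rho$ has $D(\rho|\pi_0)\le CI(\rho|\pi_0)$.

Take $\phi>0$ with $\pi_0(\phi^2)=1$. Put $\phi_1=\phi\cos\vartheta(\ln\phi)$ and $\phi_2=\phi\sin\vartheta(\ln\phi)$, where $\vartheta$ rises from $0$ to $\pi/2$ on $[cN/8,cN/4]$ with $|\vartheta'|\le1$. Then $|\nabla\phi_1|^2+|\nabla\phi_2|^2\le2|\nabla\phi|^2$. By convexity, $\Ent(\phi^2)\le\Ent(\phi_1^2)+\Ent(\phi_2^2)$. Apply (\ref{weak}) to $\phi_1\le e^{cN/4}$, and the previous paragraph to $\phi_2^2\pi_0$. By homogeneity we obtain, for $\nu=\pi_0$ and all $\phi$,
\begin{equation}\label{def}
\Ent_\nu(\phi^2)\le C\,\nu(|\nabla\phi|^2)+o(1)\,\nu(\phi^2).
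\end{equation}

The same holds for $\nu=\pi$. To see this, split $\phi$ into a part supported in $\mathbb B_R$ and a part supported outside $\mathbb B_{R-1}$, at a cost $O(1/N)\,\pi(\phi^2)$. On $\mathbb B_R$ the measure $\pi$ is a constant multiple $1+o(1)$ of $\pi_0$, so (\ref{def}) applies to the first part. For the second part, (\ref{crude}) gives $I\ge c'N$ and therefore $D\le CI$.

If $\phi$ has median zero, Jensen's inequality gives $\Ent_\pi(\phi_\pm^2)\ge\pi(\phi_\pm^2)\ln2$. So (\ref{def}) yields a Poincar\'e inequality with a bounded constant. By Rothaus' lemma \cite{BGL}, the two inequalities together imply (\ref{LS}).

We have shown that the best constant in (\ref{LS}) almost surely has a finite upper limit as $N\to\infty$. By the zero--one law this limit is deterministic. Theorem \ref{T3} follows and, by Section 2.5, so does Theorem \ref{T1}(a).
\end{proof}

\subsection{On the loss of the spectral gap beyond the AT line}

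\begin{proof}[Proof of Theorem \ref{T1}(b)]
Suppose that along a subsequence the gap exceeds some $c>0$ with probability bounded away from zero. We shall produce an RS solution with $\Theta\le1$.

Let $\langle\cdot\rangle$ denote the average over independent points $x^1,x^2,\dots$ drawn from $\pi$ conditioned on $\mathbb B_R$. Put
\[
\varphi_{12}=\ell_0(x^1)-\beta[f'(d(x^1,x^2))-f'(0)],\quad Y=\langle\varphi_{12}\rangle,\quad\Xi=\langle(\varphi_{12}-\varphi_{34})^2\rangle+\tfrac1N .
\]
Let $\mathcal D$ be the Gaussian (Malliavin) gradient with respect to the disorder. On $\mathbb B_R$ we have $\|\mathcal DV(x)\|\le C\sqrt N$ and $\|\mathcal D\ell_0(x)\|\le C/\sqrt N$. Differentiating the Gibbs averages gives
\[
\|\mathcal D\Xi\|\le C\sqrt N\,\Xi,\qquad\|\mathcal DY\|\le C\sqrt{N\Xi}.
\]
Let $\psi\in[0,1]$ be a fixed smooth function of $\ln\Xi/\ln N$, equal to $1$ for $\Xi\le N^{-1/2}$ and to $0$ for $\Xi\ge N^{-1/4}$. Then $\|\mathcal D(\psi\tanh Y)\|=o(\sqrt N)$ uniformly.

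The covariance of $\ell_0(x^1)$ with $V(x^2)-V(x^1)$ is $f'(d(x^1,x^2))-f'(0)+O(1/N)$. Gaussian integration by parts therefore gives
\[
\E[\psi\,Y\tanh Y]=\E\big(\mathcal D(\psi\tanh Y),\langle\mathcal D\ell_0\rangle\big)+O(1/N)\to0 .
\]
When the gap exceeds $c$ and Lemma \ref{L1}(i) holds, the Poincar\'e inequality gives $\Xi=O(1/N)$, so $\psi=1$. Hence with positive probability there is a subsequence along which the gap exceeds $c$ and $Y\to0$. Fix such a sequence of samples for which Lemmas \ref{L1} and \ref{L4} also hold.

By the Poincar\'e inequality, $Q(x)$, $\ell_0(x)$ and $d(x^1,x^2)$ concentrate under $\pi$. Along a further subsequence they tend to constants $Q$, $\ell$ and $\bar v$. Apply Lemma \ref{L2} to the sharp components of $\pi$. The cutoff plays no role, since by (\ref{couple}) the process stays in $\mathbb B_R$ with probability tending to one.

The gap implies $|\E\,d(X_t,X_0)-\bar v|\le Ce^{-cTt}+o(1)$. Hence $v=b(\infty)=\bar v$, and
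\[
0=\lim Y=\ell-\beta[f'(v)-f'(0)]=s-\mu(Q).
\]
By Lemmas \ref{L2}--\ref{L4}, the pair $(Q,s)$ is admissible and $\Sigma(Q,s)\ge0$. As $s=\mu(Q)$, the term $\Upsilon_\mu$ in (\ref{Sigma}) must vanish. So $(Q,s)$ is an RS solution with $\Theta(s)\le1$, contrary to the hypothesis.
\end{proof}

\section{Conclusions and open questions}

The landscape (\ref{TAPF}) accounts for all metastable distributions of the particle, in the sense of Theorem \ref{T2}. For harmonic or spherically symmetric confinement, and under condition (\ref{43}), counting its stationary points locates the boundary of fast relaxation exactly. That boundary is the AT line. In this range the question raised in \cite{FW} has a positive answer.

The exponent $4/3$ is the true limit of the count. Take an isotropic parabolic well on the AT line. Let $v=\tau(1-\eps)$, and choose $Q$ so that $\Upsilon_\mu$ vanishes. Then (\ref{Sig2}) gives
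\[
\Sigma=\frac{\eps^3}2\Big(-\frac{\tau f'''(\tau)}{f''(\tau)}-\frac43\Big)+O(\eps^4).
\]
For the long-range potentials with $\gamma<2/3$ and large $\tau$, the complexity is therefore positive at some admissible pairs on the stable side of the line. Since $\Sigma$ is only a first-moment bound, this does not show that such states exist in a typical sample. Whether they do, and so whether relaxation slows down before replica symmetry breaks, is left open.

Theorem \ref{T1}(b) gives no rate for the closing of the gap, and we have not treated the AT line itself. It would also be natural to extend Section 2.5 to confinements that are both anisotropic and anharmonic. For these, Theorem \ref{T3} reduces the problem to an inequality for the explicit function (\ref{Sigma}).

\appendix
\vskip 1cm
{\noindent\large\bf APPENDICES}

\section{Random matrix estimates uniform over the landscape}

We prove Lemma \ref{L1}. All exceptional probabilities below are summable in $N$, so the almost sure statements follow from the Borel--Cantelli lemma.

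(i) An atom of $\mathsf n$ at zero contributes a linear field, for which the bound is clear. The rest of $V$ has spectral measure $N\int t^{-1}\mathsf n(dt)\,\mathcal N(0,tI/N)$. For unit vectors $u_i$ and $j+k\ge1$, the field $\partial_{u_1}\cdots\partial_{u_k}\partial_v^jV_v$ is therefore stationary, with variance at most $CN^{1-k}$.

The same bound for one more derivative shows that its canonical metric is $CN^{(1-k)/2}$-Lipschitz in $(x/\sqrt N,v,u_1,\dots,u_k)$. These parameters range over a set of dimension $O(N)$. By the inequalities of Dudley and Borell, the supremum over a ball of radius $\sqrt N$ exceeds $zN^{1-k/2}$ with probability at most $e^{-cz^2N}$, for large $z$. Cover $\mathbb B_n$ by $(3n)^N$ such balls, take $z=C\sqrt n$, and sum over $n$.

(ii) First fix the points and the widths. On the orthogonal complement of $x_0,\dots,x_n$,
\[
\E\,[\partial_{ij}V_{v_a}(x_a)\,\partial_{kl}V_{v_b}(x_b)]=\frac{k_{ab}}N(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),
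\]
where $k_{ab}=f''(d(x_a,x_b)+(v_a+v_b)/2)+o(1)$ uniformly. Indeed, smoothing turns $e^{-td}$ into $\kappa^{-N/2}e^{-td/\kappa}$, with $\kappa=1+t(v_a+v_b)/N$.

So, up to matrices of bounded rank and vanishing multiples of the identity, the $W_{v_a}(x_a)$ are GOE matrices with covariances $k_{ab}$. Such matrices are asymptotically a semicircular family free from $A$ \cite[Section 5.4]{AGZ}. This gives both assertions, in probability, for any deterministic sequence of points and widths.

Each $W_v(x)$ is a multiple of a traceless GOE matrix. As a function of the underlying white noise it is $C/\sqrt N$-Lipschitz in the Hilbert--Schmidt norm. On matrices of bounded operator norm, the normalised trace of a fixed word is in turn $C/\sqrt N$-Lipschitz; extend it to all matrices with the same constant. Deviations of size $\eps$ then have probability at most $2e^{-c\eps^2N^2}$. This allows a union bound over a net of $e^{C_\eps N}$ configurations, and (i) extends the estimate from the net to all configurations.

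(iii) Let $\mathsf W$ be a GOE matrix with off-diagonal variance $\sigma^2/N$, and let $\mathsf g$ be a standard Gaussian vector. The Sudakov--Fernique inequality gives
\[
\E\max_{|u|=1}\langle u,(\mathsf W-A-s)u\rangle\le\E\max_u\Big[\frac{2\sigma}{\sqrt N}\langle\mathsf g,u\rangle-\langle u,(A+s)u\rangle\Big]=\sigma^2\,\tr(A+s)^{-1}.
\]
So the smallest eigenvalue of the matrix in (iii) has mean at least $-o(1)$. The same is then true of the average of its $n$ smallest eigenvalues. This average is $n^{-1/2}$-Lipschitz in the Hilbert--Schmidt norm, so it falls below $-\eps/2$ with probability at most $e^{-cn\eps^2N}$.

The case $n=1$ is the last assertion of the lemma. For large $n$, a union bound over a net in $(x,v,s)$ together with (i) proves (iii).

\section{From free energies to the weak inequality (\ref{weak})}

We use only (\ref{smooth}), the tail bounds for $\pi_\theta$, and (\ref{M}). In this appendix $K$ denotes a common Lipschitz constant for the maps $\nabla\Phi_{p_\lambda}$.

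The first lemma says that once a weak inequality is known, with however bad a constant, the covariance is controlled by the macroscopic response.

\begin{lemma}\label{L9}
Let $\nu=\pi_\theta$ satisfy (\ref{weak}) with some constants $C,c$ independent of $N$. Suppose that on a ball of radius $r'\sqrt N$ about $\theta$, with $r'>0$ fixed, $\nabla\Phi$ is within $o(\sqrt N)$ of a $K$-Lipschitz map. Then $\|\mathrm{Cov}\,\nu\|\le2K$ for large $N$.
\end{lemma}

\begin{proof}
Write $\nu\propto e^{-\mathcal W}$, and let $P_t$ be the semigroup of $\mathcal A=\Delta-\nabla\mathcal W\cdot\nabla$. For a unit vector $u$ put $\varphi_0=\langle u,x-\nu(x)\rangle$ and $\varphi_t=P_t\varphi_0$. By (\ref{smooth}), $|\nabla\varphi_t|\le C_t$ and $\|\nabla^2\varphi_t\|\le C_t/\sqrt N$.

Truncate $\varphi_{t/2}$ at $\pm N$, which changes its variance by $o(1)$, and apply (\ref{weak}) to $1+N^{-4}\varphi_{t/2}$. With the spectral theorem this gives
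\[
\Var\,\varphi_{t/2}\le C\nu(|\nabla\varphi_{t/2}|^2)+o(1)\le(C/t)\Var\,\varphi_0+o(1).
\]
Fix $t=4C$. Then $\chi:=\nu(\varphi_0(\varphi_0-\varphi_t))\ge\frac34\Var\,\varphi_0-o(1)$.

Let $h=\int_0^t\varphi_{t'}dt'$, so that $\mathcal Ah=\varphi_t-\varphi_0$. Let $\nu'$ be the image of $\nu$ under $x\mapsto x+\eps\sqrt N\nabla h$, which is a diffeomorphism for small $\eps$. Taylor expansion and the integrated Bochner formula give
\begin{align*}
D(\nu'|\nu)&=\nu\big[\mathcal W(x+\eps\sqrt N\nabla h)-\mathcal W(x)-\ln\det(I+\eps\sqrt N\nabla^2h)\big]\\
&=\tfrac12\eps^2N\,\nu\big((\mathcal Ah)^2\big)+O_t(\eps^3N)\le\tfrac12\eps^2N\chi+O_t(\eps^3N).
\end{align*}
Also $\nu'(\varphi_0)=\eps\sqrt N\,\nu(\langle u,\nabla h\rangle)=\eps\sqrt N\chi$. By the Gibbs variational principle and the assumption on $\nabla\Phi$,
\[
\tfrac12\eps^2N\chi-O_t(\eps^3N)\le\ln\nu\big(e^{\eps\sqrt N\varphi_0}\big)\le\tfrac12K\eps^2N+o(N).
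\]
Letting $N\to\infty$ and then $\eps\to0$ gives $\limsup\chi\le K$, uniformly in $u$.
\end{proof}

The second lemma allows convexity to fail on an exponentially small set.

\begin{lemma}\label{L10}
Let $\sigma\propto e^{-\mathcal W}$ be a probability measure on a closed ball of radius $O(\sqrt N)$, where $\mathcal W$ is smooth and uniformly within $o(N)$ of a convex function. Fix $\delta,a>0$, and put $\omega=\big(\frac1{2\delta}-\lambda_{\min}(\nabla^2\mathcal W)\big)_+$. If $\sigma(\omega)\le e^{-4aN}$, then for large $N$ and all smooth $\psi$ with $0\le\psi\le1$,
\[
\Ent_\sigma(\psi^2)\le8\delta\,\sigma(|\nabla\psi|^2)+2e^{-aN/2}.
\]
\end{lemma}

\begin{proof}
We use the localization lemma of \cite[Section 2]{KLS}. It states that if $h_1,h_2$ are continuous on a convex body, with $\int h_1>0$ and $\int h_2=0$, then the same two relations hold on some segment in the body, equipped with a weight $l^{N-1}$ where $l\ge0$ is affine.

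Suppose the claim fails. With $t=\sigma(\psi^2)$ take
\begin{align*}
h_1&=\big[\psi^2\ln(\psi^2/t)-8\delta|\nabla\psi|^2-e^{-aN/2}-e^{3aN}\omega\big]e^{-\mathcal W},\\
h_2&=(\psi^2-t)\,e^{-\mathcal W}.
\end{align*}
We obtain a probability measure $\sigma'\propto l^{N-1}e^{-\mathcal W}$ on a segment, such that
\begin{equation}\label{needle}
\Ent_{\sigma'}(\psi^2)>8\delta\,\sigma'(|\nabla\psi|^2)+e^{-aN/2}+e^{3aN}\sigma'(\omega).
\end{equation}
The left side is at most $1$, so $\sigma'(\omega)\le e^{-3aN}$.

The density of $\sigma'$ with respect to length is within a factor $e^{o(N)}$ of a log-concave function. Let $I_0$ be the interval on which that function is at least $e^{-2aN}$. Then $\sigma'(I_0^c)\le e^{-2aN+o(N)}$, and the Lebesgue integral of $\omega$ over $I_0$ is at most $e^{-aN+o(N)}$.

Add to the potential of $\sigma'$ on $I_0$ a second primitive of $\omega$. This changes the potential by $o(1)$ and makes its second derivative at least $1/(2\delta)$. By the Bakry--\'Emery and Holley--Stroock theorems \cite{BGL}, the measure $\sigma'$ conditioned on $I_0$ satisfies the logarithmic Sobolev inequality with constant $4\delta+o(1)$.

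Finally, for $0\le\psi\le1$, changing the measure by $\eps$ in total variation changes $\Ent(\psi^2)$ by $O(\sqrt\eps)$. Removing the conditioning thus costs at most $e^{-aN+o(N)}$, which contradicts (\ref{needle}).
\end{proof}

We can now prove (\ref{weak}). Choose $\delta$ with $\Lambda/\delta$ an integer, $\delta\le\min(1/(4K),1/R^2)$ and $3\sqrt\delta+\delta\le r$. Put $\lambda_j=j\delta$. We prove the following statement by descending induction on $j$.

\medskip
\noindent$(\mathrm S_j)$\quad\emph{There are $C_j,c_j>0$ and $r_j\in(0,r/2]$ such that, w.o.p., every measure $\pi_{\lambda_j,y'}$ with $|y'-y_{\lambda_j}|\le r_j\sqrt N$ satisfies (\ref{weak}) with constants $C_j,c_j$.}
\medskip

For $\lambda_j=\Lambda$ this is the Bakry--\'Emery theorem, and $(\mathrm S_0)$ contains the required inequality for $\pi_0$.

Assume $(\mathrm S_j)$. Call a value $z$ of $y_{\lambda_j}$ \emph{good} if $|z|\le C\sqrt N$ and the conclusions of $(\mathrm S_j)$ and (\ref{M}) hold at $z$. By Lemma \ref{L9}, the covariance of $\pi_{\lambda_j,y'}$ is at most $2K$ for all $y'$ within $r_j\sqrt N$ of a good $z$.

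Write $\nu_z=\pi_{\lambda_j,z}$. For good $z$, the logarithm of $\nu_z(e^{\langle\zeta,x-\nu_z(x)\rangle})$ is thus at most $K|\zeta|^2$ when $|\zeta|\le r_j\sqrt N$. For larger $\zeta$ the tail bound gives $C(N+|\zeta|^2)$. So it is at most $K_j|\zeta|^2$ for all $\zeta$, with some constant $K_j$. By duality,
\begin{equation}\label{stab}
|\nu'(x)-\nu_z(x)|^2\le4K_j\,D(\nu'|\nu_z)\qquad\text{for every probability measure }\nu'.
\end{equation}

Let $y=y_{\lambda_{j-1}}$ and $\nu=\pi_{\lambda_{j-1},y'}$. One step of the localization gives
\[
\nu=\int\nu_z\,\sigma_{y'}(dz),\qquad\sigma_{y'}(dz)\propto\exp\Big[\Phi(z,-\sqrt N\lambda_j)-\frac{|z-y'|^2}{2\delta}\Big]dz ,
\]
and $\sigma_y$ is the conditional law of $y_{\lambda_j}$. Let $\mathcal B$ be the ball of radius $3\sqrt{\delta N}$ about $y$. W.o.p., the set of $z$ that are not good or lie outside $\mathcal B$ has exponentially small $\sigma_y$-measure. Since $d\sigma_{y'}/d\sigma_y\propto e^{\langle y'-y,z\rangle/\delta}$, the argument for (\ref{change}) gives the same for $\sigma_{y'}$ whenever $|y'-y|\le r_{j-1}\sqrt N$, provided $r_{j-1}$ is small.

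By (\ref{M}) at $\lambda_{j-1}$, the potential of $\sigma_{y'}$ is within $o(N)$ of a convex function on $\mathcal B$. Its Hessian is $1/\delta-\mathrm{Cov}\,\nu_z$. This is at least $1/(2\delta)$ at good points, and at least $-CN$ throughout $\mathcal B$. Hence Lemma \ref{L10} applies to $\sigma_{y'}$ conditioned on $\mathcal B$.

Take $|\phi|\le1$ and put $\psi(z)^2=\nu_z(\phi^2)$. Then
\[
\Ent_\nu(\phi^2)=\int\Ent_{\nu_z}(\phi^2)\,d\sigma_{y'}+\Ent_{\sigma_{y'}}(\psi^2).
\]
We have $\nabla\psi=\frac12\psi\,[\nu'(x)-\nu_z(x)]$, where $\nu'=\phi^2\nu_z/\psi^2$. By (\ref{stab}), $|\nabla\psi|^2\le K_j\Ent_{\nu_z}(\phi^2)$ at good points. By the Cauchy--Schwarz inequality, $|\nabla\psi|^2\le CN$ throughout $\mathcal B$.

Apply Lemma \ref{L10} to the last term, and then $(\mathrm S_j)$ at the good points. The remaining points, and the conditioning on $\mathcal B$, contribute exponentially small errors. We obtain
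\[
\Ent_\nu(\phi^2)\le(1+9\delta K_j)\,C_j\,\nu(|\nabla\phi|^2)+e^{-c_{j-1}N}.
\]
This is $(\mathrm S_{j-1})$, and the induction is complete.

\begin{thebibliography}{99}\small

\bibitem{AT} J.R.L. de Almeida and D.J. Thouless, \emph{J. Phys. A} {\bf 11}, 983 (1978).

\bibitem{TAP} D.J. Thouless, P.W. Anderson and R.G. Palmer, \emph{Philos. Mag.} {\bf 35}, 593 (1977).

\bibitem{BBM} A. Barrat, R. Burioni and M. M\'ezard, \emph{J. Phys. A} {\bf 29}, L81 (1996).

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), Chapter 5.

\bibitem{MP} M. M\'ezard and G. Parisi, \emph{J. Phys. I France} {\bf 1}, 809 (1991).

\bibitem{Engel} A. Engel, \emph{Nucl. Phys. B} {\bf 410}, 617 (1993).

\bibitem{FS} Y.V. Fyodorov and H.-J. Sommers, \emph{Nucl. Phys. B} {\bf 764}, 128 (2007).

\bibitem{FM} S. Franz and M. M\'ezard, \emph{Physica A} {\bf 210}, 48 (1994).

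\bibitem{CLD} L.F. Cugliandolo and P. Le Doussal, \emph{Phys. Rev. E} {\bf 53}, 1525 (1996).

\bibitem{F04} Y.V. Fyodorov, \emph{Phys. Rev. Lett.} {\bf 92}, 240601 (2004).

\bibitem{BD} A.J. Bray and D.S. Dean, \emph{Phys. Rev. Lett.} {\bf 98}, 150201 (2007).

\bibitem{FSW} Y.V. Fyodorov, H.-J. Sommers and I. Williams, \emph{JETP Lett.} {\bf 85}, 261 (2007).

\bibitem{FW} Y.V. Fyodorov and I. Williams, Replica symmetry breaking condition exposed by random matrix calculation of landscape complexity, \emph{J. Stat. Phys.} {\bf 129}, 1081 (2007).

\bibitem{AZ} A. Auffinger and Q. Zeng, Complexity of Gaussian random fields with isotropic increments, \emph{Commun. Math. Phys.} (2023).

\bibitem{XZ} H. Xu and Q. Zeng, Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields, preprint (2022).

\bibitem{BBMcK} G. Ben Arous, P. Bourgade and B. McKenna, Landscape complexity beyond invariance and the elastic manifold, \emph{Commun. Pure Appl. Math.} {\bf 77} (2024).

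\bibitem{BK} G. Ben Arous and P. Kivimae, The Larkin mass and replica symmetry breaking in the elastic manifold, arXiv:2410.22601.

\bibitem{GJ} R. Gheissari and A. Jagannath, On the spectral gap of spherical spin glass dynamics, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 55} (2019).

\bibitem{BJ} G. Ben Arous and A. Jagannath, Spectral gap estimates in mean field spin glasses, \emph{Commun. Math. Phys.} {\bf 361}, 1 (2018).

\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D.X. Wu, Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses, arXiv:2411.09075.

\bibitem{OAI} OpenAI, A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase, preprint (2026), github.com/openai/math.

\bibitem{Pl} T. Plefka, \emph{J. Phys. A} {\bf 15}, 1971 (1982).

\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D.X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, \emph{Proc. FOCS} (2024).

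\bibitem{BiK} G. Biroli and J. Kurchan, \emph{Phys. Rev. E} {\bf 64}, 016101 (2001).

\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, \emph{Probab. Theory Relat. Fields} {\bf 136}, 619 (2006).

\bibitem{Su} E. Subag, Following the ground states of full-RSB spherical spin glasses, \emph{Commun. Pure Appl. Math.} {\bf 74} (2021).

\bibitem{GM} A. Guionnet and C. Mazza, Long time behaviour of the solution to non-linear Kraichnan equations, \emph{Probab. Theory Relat. Fields} {\bf 131} (2005).

\bibitem{HS} B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.

\bibitem{El} R. Eldan, \emph{Geom. Funct. Anal.} {\bf 23}, 532 (2013).

\bibitem{CE} Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, arXiv:2203.04163.

\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization, \emph{Proc. FOCS} (2022).

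\bibitem{HMP} B. Huang, A. Montanari and H.T. Pham, Sampling from spherical spin glasses in total variation via algorithmic stochastic localization, arXiv:2404.15651.

\bibitem{MZ} P.-A. Meyer and W.A. Zheng, Construction de processus de Nelson r\'eversibles, \emph{S\'eminaire de Probabilit\'es XIX} (Springer, 1985).

\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} {\bf 46}, 705 (1997).

\bibitem{AGZ} G.W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).

\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, \emph{Discrete Comput. Geom.} {\bf 13}, 541 (1995).

\end{thebibliography}

\end{document}
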